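# The loss of quasiconcavity of degree-type depth functions under log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d_k(x)$ be the probability that the convex hull of $k\ge p+1$ independent observations in $\mathbb R^p$ contains $x$. Cascos showed that the trimmed regions of $d_k$ are starshaped for absolutely continuous, angularly symmetric distributions. We study how close to convex they are for log-concave densities. If $d_k\ge\alpha$ at some points, then $d_k\ge\alpha/(C^k\log(2/\alpha))$ on their convex hull, where $C$ is an absolute constant. Two symmetric log-concave examples show that neither factor can be removed. For fixed $p\ge2$ and $k$, the logarithm is the exact order of the worst loss as $\alpha\to0$. For the simplicial depth ($k=p+1$) and large $p$, a loss exponential in $p$ occurs already at levels $\alpha\ge3^{-p}$. For uniform distributions on convex bodies, the logarithm is not needed.

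*Key words:* convex hull, data depth, depth-trimmed region, log-concavity, quasiconcavity, simplicial depth

*AMS subject classifications:* 62H05, 60D05, 52A23

## 1 Introduction

A depth function measures the centrality of a point with respect to a distribution. A usual requirement is quasiconcavity: a point that lies between deep points should itself be deep. The halfspace depth always has this property, but the simplicial depth of Liu (1990) does not, see Zuo and Serfling (2000) and Nagy (2023).

Cascos (2007) placed the simplicial depth in the family $d_k$ of coverage probabilities of $k$ observations. His Proposition 6 gives a substitute for quasiconcavity. For an absolutely continuous, angularly symmetric distribution, every $d_k$ is nonincreasing along rays from the center. Symmetry alone gives little more, since the convex hull of points of depth $\alpha$ may contain points of depth $O(\alpha^p)$ (Example 11). That example is multimodal, so it is natural to ask how much of quasiconcavity is recovered for log-concave distributions.

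The general comparisons between the simplicial and halfspace depths guarantee a depth of order $\alpha^p$ on that convex hull, and those comparisons are tight (Wagner, 2003; Bukh et al., 2010; Afshani et al., 2015). Hayakawa et al. (2023) and Pafis (2026) estimate the sample size at which $d_k$ reaches $1/2$, which does not determine its small values. Exact formulas exist in special cases, such as normal distributions (Kabluchko and Zaporozhets, 2020) and the simplicial depth in polygons (Mendroš and Nagy, 2025). We know of no earlier bound that is nearly linear in $\alpha$ for all log-concave densities, nor of a log-concave example with unbounded loss.

We prove that, under log-concavity, the simplicial depth drops by a factor of at most $C^p\log(2/\alpha)$ on the convex hull of its region of level $\alpha$. We also show that both the exponential and the logarithm are necessary.

Section 2 collects definitions and tools. The two examples are built in Section 3, and Section 4 contains the upper bound. In Section 5 we compare these results with the behavior of the expected degree depth. Section 6 has some concluding remarks, and a lemma on sums of segments is proved in the Appendix.

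## 2 Degree-type depths and log-concave densities

Throughout, $p\ge2$ and $n=p+1$. The letters $C,c$ denote positive absolute constants that may change between occurrences. For independent observations $X_1,X_2,\dots$ from a distribution on $\mathbb R^p$, let
$$d_k(x):=\Pr(x\in\operatorname{co}\{X_1,\dots,X_k\}),\qquad \mathrm{SD}:=d_{p+1}.$$
By Carathéodory's theorem,
$$\mathrm{SD}(x)\le d_k(x)\le\binom k{p+1}\mathrm{SD}(x),\qquad k\ge p+1.\tag{1}$$
The *loss of quasiconcavity* at level $\alpha\in(0,1)$ is
$$L_{p,k}(\alpha):=\sup\frac{\min_i d_k(x_i)}{d_k(x)}.$$
The supremum runs over all log-concave densities on $\mathbb R^p$, all finite families of points with $d_k(x_i)\ge\alpha$, and all $x$ in their convex hull.

### 2.1 Integral formulas

Let $f$ be the density of the observations. Integrating one vertex over the cone of positions for which the simplex contains $x$, we get
$$\mathrm{SD}(x)=\int_{\mathbb R_+^p}\mathbb E\Big[|\det(X_1-x,\dots,X_p-x)|\,f\Big(x-\sum_{j=1}^p s_j(X_j-x)\Big)\Big]ds.\tag{2}$$
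Put $t=(t_0,\dots,t_p)=(1,s)/|(1,s)|$, a point of the positive part $S_+^p$ of the unit sphere, and let
$$H_t:=\Big\{(y_0,\dots,y_p)\in(\mathbb R^p)^n:\ \sum t_iy_i=0\Big\}.$$
For $y\in H_t$, let $J(y)$ be the $p$-dimensional volume spanned by the rows of the matrix $[y_0,\dots,y_p]$. Write $\hat y=(1,y)$ for $y\in\mathbb R^p$. By the Cauchy–Binet formula,
$$J(y)=\frac{|\det(y_1,\dots,y_p)|}{t_0}=\frac{|\det(\hat y_0,\dots,\hat y_p)|}{\sum t_i}.$$
The Euclidean measures $\sigma$ on the sphere and $dy$ on $H_t$ satisfy $ds=t_0^{-n}d\sigma(t)$ and $dy_1\cdots dy_p=t_0^p\,dy$. Hence
$$\mathrm{SD}(x)=\int_{S_+^p}\int_{H_t}J(y)\prod_{i=0}^pf(x+y_i)\,dy\,d\sigma(t).\tag{3}$$

### 2.2 Log-concave densities

Log-concavity of distributions is preserved by products and affine images. Let $Y$ have a log-concave density $g$ on $\mathbb R^q$, with mean $m$ and entropy $h(g)=-\mathbb E\log g(Y)$. Set $M=\sup g$ and $u_g:=\log(M/g)$. We will use four known facts.

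**F1** $M\ge g(m)\ge e^{-h(g)}\ge e^{-q}M$, and so $\mathbb Eu_g(Y)\le q$ (Fradelizi, 1997; Bobkov and Madiman, 2011).

**F2** $\mathbb E\exp(u_g(Y)/2)\le2^q$. This follows by integrating $\sqrt{g(y)g(y')}\le g((y+y')/2)$ in $y$.

**F3** If $N$ is the Euclidean norm of an affine map and $\rho^2=\mathbb EN(Y)^2>0$, then $\mathbb E\exp(N(Y)/(C\rho))\le2$ and $\mathbb EN(Y)^{-1/2}\le C\rho^{-1/2}$ (Borell, 1974; Guédon, 1999).

**F4** $|h(g)-\frac12\log\det\operatorname{Cov}Y|\le Cq$. This is the entropic form of the slicing theorem of Klartag and Lehec (2025).

We write $\mathrm{KL}$ for relative entropy. It does not increase under maps, and it satisfies
$$\mathbb E_{g'}F\le\mathrm{KL}(g'\|g)+\log\mathbb E_ge^F.\tag{4}$$
The next lemma gathers standard consequences. Its third part is a variant of a result of Milman and Pajor (2000).

**Lemma 1.** *Let $g,g'$ be log-concave densities on $\mathbb R^q$, and let $N$ be as in F3.*

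1. *$|h(g')-h(g)|\le\mathrm{KL}(g'\|g)+2q$.*
2. *$(\mathbb E_{g'}N^2)^{1/2}\le Ce^{\mathrm{KL}(g'\|g)}(\mathbb E_gN^2)^{1/2}$.*
3. *There is a convex set $S=-S$, called the core of $g$, such that $g\ge C^{-q}M$ on $m+S$ and $\operatorname{vol}S\ge C^{-q}/M$.*
4. *$N(y)\le C^q(1+u_g(y))\,\mathbb E_gN$ whenever $g(y)>0$.*

*Proof.* We have $h(g')=\mathbb E_{g'}u_g-\log M-\mathrm{KL}(g'\|g)$. By (4) and F2, $0\le\mathbb E_{g'}u_g\le2\mathrm{KL}(g'\|g)+2q$, so part 1 follows from F1.

By F3 and Jensen's inequality, $(\mathbb E_{g'}N^2)^{1/2}\le C\mathbb E_{g'}N$. Now (4) and F3 give part 2.

By F1 and F4 applied to $g*g$, we have $\int g(m+w)g(m-w)\,dw\ge4\eta M$ with $\eta=C^{-q}$. Let $S$ be the set where both factors are at least $\eta M$. Its complement contributes at most $2\eta M$ to the integral. Thus $M^2\operatorname{vol}S\ge2\eta M$, which is part 3.

Finally, let $\lambda=1/(2+u_g(y))$ and $z=(1-\lambda)m+\lambda y$. On $z+(1-\lambda)S$ we have $g\ge C^{-q}M$. Since this set is symmetric about $z$ and $N$ is convex, $N(z)\le C^q\mathbb E_gN$. Part 4 follows from $\lambda N(y)\le N(z)+N(m)$ and $N(m)\le\mathbb E_gN$. ∎

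## 3 Lower bounds for the loss

Both densities in this section are invariant under sign changes of the coordinates. They therefore satisfy the assumptions of Cascos (2007, Prop. 6).

### 3.1 Small depths

**Theorem 2.** *For every $p\ge2$ and $k\ge p+1$ there is $c_{p,k}>0$ such that $L_{p,k}(\alpha)\ge c_{p,k}\log(1/\alpha)$ for all sufficiently small $\alpha$. This loss occurs for the log-concave density*
$$f(y,z)\propto\exp\Big(-\max\Big\{|y|,\frac1{1-|z|}\Big\}\Big),\qquad y\in\mathbb R^{p-1},\ |z|<1.$$

*Proof.* In this proof, constants may depend on $p$. For large $R$, let $x_\pm=(\pm Re_1/2,\,1-1/R)$, and let $x$ be their midpoint.

On an event of fixed positive probability, $X_1,\dots,X_p$ lie in the ball of radius $1/2$ about the origin and $|\det(X_j-x_+)_j|\ge cR$ for all large $R$. If also $0\le s_j\le1/(pR^2)$, the point $(y,z)=x_+-\sum s_j(X_j-x_+)$ satisfies $|y|\le R$ and $0\le z\le1-1/R+2/R^2$. There $f\ge ce^{-R}$. By (2) and symmetry,
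$$\mathrm{SD}(x_\pm)\ge ce^{-R}R^{1-2p}.$$

Denote the last coordinate of $X_j$ by $Z_j$. A simplex containing $x$ has a vertex with $Z_j\ge1-1/R$. Since $\Pr(Z_j\ge1-1/r)\le Ce^{-0.9r}$, the probability that this happens and a second vertex has $Z_j\ge1-2/R$ is at most $Ce^{-1.35R}$.

Otherwise, the remaining $p$ vertices satisfy $h_j:=1-1/R-Z_j\ge(1-Z_j)/2$. The tangent to $1/(1-z)$ at $1-1/R$ gives
$$f\Big(x-\sum s_j(X_j-x)\Big)\le C\exp\Big(-R-R^2\sum s_jh_j\Big).$$
Integrating as in (2) and using Hadamard's inequality,
$$\mathrm{SD}(x)\le Ce^{-1.35R}+Ce^{-R}R^{-2p}\Big(\mathbb E\frac{1+|X_1|}{1-Z_1}\Big)^p\le Ce^{-R}R^{-2p}.$$
Take $R=\frac12\log(1/\alpha)$ and apply (1). ∎

### 3.2 High dimensions

In a direction with exponential tails, the cheapest way to cover a point is to give a large barycentric weight to one remote vertex. The resulting cost is a concave function of the distance. In a normal direction the cost is convex, and the two cannot be combined into convex regions.

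**Theorem 3.** *There are absolute constants $c>0$ and $p_0$ such that $L_{p,k}(3^{-p})\ge e^{cp}$ whenever $p\ge p_0$ and $p+1\le k\le(1+c)p$. This loss occurs when the coordinates are independent, the first has density $e^{-|y|}/2$, and the others are standard normal.*

*Proof.* Let $x=(y,z,0,\dots,0)$ with $0\le y\le\sqrt n$ and $0\le z\le1$. For $t$ uniform on $S_+^p$, set $T=\sum t_i$ and $t_*=\max t_i$. We first show that
$$e^{-C\sqrt n}\,\mathbb E\,e^{-T^2z^2/2-Ty/t_*}\le2^p\,\mathrm{SD}(x)\le e^{C\sqrt n}\,\mathbb E\,e^{-T^2z^2/2-Ty/(t_*+n^{-1/4})}.\tag{5}$$

In (3), each row of $[y_0,\dots,y_p]$ ranges over $t^\perp\subset\mathbb R^n$. Fix the first row $\zeta$. Up to a constant, the densities of the other rows contribute $e^{-T^2z^2/2}$ times a normal probability law. Under that law, $J/|\zeta|$ is the absolute determinant of a standard normal matrix of order $p-1$, one of whose rows is shifted by a vector of norm at most $\sqrt n$. The mean of this absolute determinant is proportional to the mean norm of that row, so the shift changes it by a factor in $[1,1+2\sqrt n]$. It remains to estimate
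$$\Lambda:=\int_{t^\perp}|\zeta|\prod_{i=0}^p\tfrac12e^{-|Y_i|}\,d\zeta,\qquad Y_i=\zeta_i+y.$$

Assume $t_*=t_0$, and note that $t_*\ge n^{-1/2}$. Use $Y_1,\dots,Y_p$ as coordinates, with Jacobian $1/t_*$. For independent Laplace variables, $|\sum_{i\ge1}t_iY_i|\le3$ and $|Y_1-y|\ge1/4$ hold together with probability at least $1/2$. Thus
$$\Lambda\ge\tfrac1{16}e^{-(Ty+3)/t_*}.$$
For an upper bound, let $\lambda=1/(t_*+n^{-1/4})$ and insert the factor $1=e^{-\lambda Ty}\prod e^{\lambda t_iY_i}$. Since $1-\lambda t_i\ge\lambda n^{-1/4}\ge n^{-1/4}/2$ and $|\zeta|\le n+\sum|Y_i|$, we get
$$\Lambda\le n^Ce^{-\lambda Ty}\prod_{i\ge1}(1-\lambda^2t_i^2)^{-1}\le n^Ce^{\sqrt n}e^{-\lambda Ty}.$$
This proves (5) up to a factor that does not depend on $x$. That factor is fixed by $\mathrm{SD}(0)=2^{-p}$ (Wendel, 1962).

Let $\mu=\sqrt{2/\pi}$ and $\eta=10^{-3}$. By concentration on the sphere, we can fix $\varepsilon>0$ so small that, for large $n$,
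$$\Pr\big(|T/(\mu\sqrt n)-1|>\eta\big)\le e^{-10\varepsilon^2n}.\tag{6}$$
The usual estimates for spherical caps (see Ball, 1997) give $\Pr(t_*\ge r)\le2ne^{-nr^2/2}$ for all $r\geq 0$. For fixed $r\le\varepsilon$, with $\varepsilon$ small, they also give $\Pr(t_*\ge r)\ge e^{-(1+\eta)nr^2/2-o(n)}$.

For $a\in[0,1]^2$, take $y=\varepsilon^3a_1\sqrt n/\mu$ and $z=\sqrt3\,\varepsilon a_2/\mu$, and put $G(a)=a_1^{2/3}+a_2^2$. We claim that
$$(1-\eta)^2G(a)-o(1)\le-\frac{\log(2^p\,\mathrm{SD}(x))}{3\varepsilon^2n/2}\le(1+\eta)^2G(a)+o(1).\tag{7}$$
For the right inequality, restrict the first expectation in (5) to $t_*\ge\varepsilon a_1^{1/3}$ and discard the event in (6). For the left one, the cap bound gives $\mathbb Ee^{nt_*^2/2}\le1+n^2$. Moreover,
$$\frac{nr^2}2+\frac w{r+n^{-1/4}}\ge\frac32n^{1/3}w^{2/3}-2n^{3/4},\qquad 0\le r\le1,\ w\ge0.$$
Apply this with $w=(1-\eta)\varepsilon^3a_1n$ outside the event in (6), whose own contribution is negligible.

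Now $G(1,0)=G(0,1)=1$, whereas $G(1/8,7/8)=65/64$. Since $(1-\eta)^2\,65/64>(1+\eta)^2$, the third point has an exponentially smaller simplicial depth than the first two, although it lies between them. For small $\varepsilon$ and large $p$, the first two have depth at least $3^{-p}$. By (1), an exponential gap remains for $k\le(1+c)p$ if $c$ is small enough. ∎

## 4 An upper bound for the loss

We will find a closed halfspace containing a given point on which the simplicial depth is nowhere much greater than at that point. Until Section 4.4, $f$ is a log-concave density with compact support, and the given point is the origin, assumed interior to the support. The function $v:=\log(f(0)/f)$ is convex and vanishes at $0$.

### 4.1 The choice of a halfspace

For a linear function $\ell$ on $\mathbb R^p$ and $\tau\ge0$, define
$$b(\tau):=\log\int e^{\tau\ell}f,\qquad \nu_\tau:=fe^{\tau\ell-b(\tau)}.$$
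Write $\mathbb E_\tau$ for expectation under the log-concave density $\nu_\tau$, and $m_\tau$ for its mean. Then $b$ is convex, $b'(\tau)=\ell(m_\tau)$, and
$$\mathrm{KL}(\nu_\tau\|\nu_r)=b(r)-b(\tau)+(\tau-r)b'(\tau)\le(\tau-r)(b'(\tau)-b'(r)).\tag{8}$$

We call $1/2,1/4,1/8,\dots$ the *scales*, and sums over $\tau$ run over them. For a positive definite $n\times n$ matrix $A$ of determinant one, let
$$N(y):=|A\hat y|,\qquad N_\tau:=(\mathbb E_\tau N^2)^{1/2},\qquad \Phi:=\sum_\tau\tau e^{b(\tau)-p\tau^2}N_\tau.$$
Denote by $\pi_\tau$ the term of index $\tau$ divided by $\Phi$. In the manner of Lewis (1978), we choose $A$ to minimize $\Phi$.

A minimizer exists because $\Phi\to\infty$ as $\|A\|\to\infty$, locally uniformly in $\ell$. If $A^2$ is replaced by $Ae^{sB}A$, with $B\neq0$ symmetric and traceless, each $N_\tau$ is strictly log-convex in $s$. The minimizer is therefore unique and continuous in $\ell$. Differentiation at $s=0$ gives
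$$\sum_\tau\pi_\tau\,\frac{\mathbb E_\tau[(A\hat Y)(A\hat Y)^\top]}{N_\tau^2}=\frac1nI_n.\tag{9}$$

**Lemma 4.** *There is a linear function $\ell$, possibly zero, such that*
$$m_1+n\sum_\tau\pi_\tau\tau m_\tau=0.\tag{10}$$
*For this $\ell$ and every scale $\tau$,*
$$0\le b'(1)\le Cp,\qquad\sum_\tau\pi_\tau\tau^2\le C/p,\qquad\sum_\tau\pi_\tau\tau|b'(\tau)|\le C,\tag{11}$$
$$-\tau b'(\tau)\le C+2\log(1/\pi_\tau),\tag{12}$$
$$v(m_\tau)\le Cp,\qquad\inf(v-\ell)\ge-Cp.\tag{13}$$

*Proof.* For any $\ell$, Lemma 1.2 and (8) give $e^{b(\tau)}N_\tau\le Ce^{\tau b'(\tau)/2}e^{b(\tau/2)}N_{\tau/2}$. Hence
$$\tfrac32p\tau^2-\tau b'(\tau)\le C+2\log(\pi_{\tau/2}/\pi_\tau).$$
This implies (12). Since $\log r\le r$, it also implies
$$\sum_\tau\pi_\tau\big(\tfrac32p\tau^2-\tau b'(\tau)\big)_+\le C.\tag{14}$$

The left side $F(\ell)$ of (10) is continuous in $\ell$, and (14) shows that $\ell(F(\ell))\ge b'(1)-Cn\ge b(1)-Cn$. As the origin is interior to the support, this is positive for large $\|\ell\|$. By Brouwer's theorem, $F$ has a zero.

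At that zero, $b'(1)=-n\sum\pi_\tau\tau b'(\tau)$. Because $b'$ is nondecreasing, this forces $b'(1)\ge0$. The rest of (11) now follows from (14).

By F1, for $0\le\tau\le1$ and every $y$,
$$v(m_\tau)-\tau b'(\tau)\le p+v(y)-\tau\ell(y).$$
The choice $y=0$ gives $v(m_\tau)\le Cp$, and $y=m_1$ gives $v(m_\tau)\le v(m_1)+p$. By (10) and convexity, $0=v(0)\le v(m_1)+p$. The case $\tau=1$ now yields the second part of (13). ∎

We keep this $\ell$ from now on.

### 4.2 The depth on the halfspace

**Proposition 5.** *If $\ell(x)\ge0$, then $\mathrm{SD}(x)\le C^p(1+u_f(0))\,f(0)N(0)\Phi^p$.*

*Proof.* In (3), put $x_i=x+y_i$. Hadamard's inequality gives $J(y)\le\prod N(x_i)$, and $\sum t_i\ell(x_i)\ge0$. Let $r_i=t_i/(1+t_i)$, so that $t_i=t_i^2+(1-t_i^2)r_i$. With $K=\sup(Nfe^\ell)$, the integrand of (3) is at most
$$\prod_i(Nfe^{t_i\ell})(x_i)\le K\prod_i(Nfe^{r_i\ell})(x_i)^{1-t_i^2}.$$

The geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998) states that $\int\prod F_i(B_iy)^{c_i}dy\le\prod(\int F_i)^{c_i}$ for $F_i\ge0$, whenever $B_iB_i^*=I$ and $\sum c_iB_i^*B_i=I$. It applies on $H_t$ with $c_i=1-t_i^2$ and $B_iy=y_i/\sqrt{c_i}$. Set $\varphi(r)=\int Nfe^{r\ell}$. Since $\prod c_i^{-c_i}\le e$, the inner integral in (3) is at most
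$$e^{p/2}K\prod_i\varphi(r_i)^{1-t_i^2}\le e^{p/2}K\sum_it_i^2\prod_{j\ne i}\varphi(r_j),$$
by the inequality between weighted geometric and arithmetic means.

In the $i$-th term, project the sphere onto the unit ball by dropping $t_i$. This sends $t_i\,d\sigma$ to Lebesgue measure. On that ball, $1\le\exp(4p-4p\sum_{j\ne i}r_j^2)$. Therefore
$$\mathrm{SD}(x)\le C^pK\Big(\int_0^{1/2}\varphi(r)e^{-4pr^2}dr\Big)^p\le C^pK\Phi^p.$$
In the last step we used $\varphi(\tau)\le e^{b(\tau)}N_\tau$, and the fact that $\varphi\le\varphi(\tau/2)+\varphi(\tau)$ on $[\tau/2,\tau]$ by convexity.

It remains to bound $K$. By (13) and Lemma 1.4, applied first to $\nu_1$ and then to $\nu_\tau$,
$$K\le C^pf(0)\,\mathbb E_1N\le C^pf(0)(1+\mathbb E_1u_{\nu_\tau})N_\tau$$
for every scale $\tau$. Here $u_{\nu_\tau}=v-\tau\ell-\inf(v-\tau\ell)$. By (13), the infimum is at least $-u_f(0)-Cp$. By F1 and (11),
$$\mathbb E_1(v-\tau\ell)\le\mathbb E_1u_{\nu_1}+b'(1)\le Cp.$$
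Thus $K\le C^p(1+u_f(0))f(0)N_\tau$.

Finally, evaluate the quadratic form (9) at $A^{-1}\hat0$. We obtain $\sum\pi_\tau N_\tau^{-2}=|A^{-1}\hat0|^2/n\ge1/(nN(0)^2)$. So some scale has $N_\tau\le\sqrt n\,N(0)$. ∎

### 4.3 The depth of the origin

We now bound (2) from below at $x=0$. Each vertex will be given a scale $\tau$, a weight comparable on average to $\tau$, and the law $\nu_\tau$.

Call a scale *heavy* if $n\pi_\tau\ge400\tau^{-1/2}$ and $\pi_\tau\ge(n\tau)^{-2}$, and *light* otherwise. Then
$$\sum_{\tau\text{ light}}n\pi_\tau\tau\le400\sum_\tau\sqrt\tau+\sum_{n\tau\le1}\pi_\tau+\sum_{n\tau>1}\frac1{n\tau}\le C.\tag{15}$$
Heavy scales satisfy $n\tau\ge1$. If there are any, let $r$ be the smallest. By (12), $-rb'(r)\le C+4\log(nr)\le Cnr$. Now (8) and (11) give
$$\mathrm{KL}(\nu_\tau\|\nu_r)\le Cp\tau,\qquad r\le\tau\le1.\tag{16}$$

For a sequence of scales $\boldsymbol\tau=(\tau_1,\dots,\tau_p)$, let $P_{\boldsymbol\tau}$ be the law of independent vectors $Y_j$ with densities $\nu_{\tau_j}$. Let $\delta(\boldsymbol\tau)^2$ be the mean of $\det(Y_1,\dots,Y_p)^2$ under this law. An index $j$ is heavy or light according to $\tau_j$, and $n_\tau$ is the number of indices with $\tau_j=\tau$. Put $z_\tau=\tau m_\tau$ for light scales and $z_\tau=0$ for heavy ones.

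With $\oplus$ denoting Minkowski addition, we say that $\boldsymbol\tau$ is *good* if:

**G1** $n\pi_\tau/2\le n_\tau\le3n\pi_\tau/2$ for every heavy $\tau$;

**G2** $\sum_{j\text{ light}}\tau_j\le C_0$ and $\sum_j\tau_j|b'(\tau_j)|\le C_0p$;

**G3** there are $\theta_j\in(0,1]$ with $\prod\theta_j\ge C_0^{-p}$ and
$$\bigoplus_j\theta_j[-z_{\tau_j},z_{\tau_j}]\subseteq3n\bigoplus_\tau\pi_\tau[-z_\tau,z_\tau].$$

**Lemma 6.** *For a suitable absolute constant $C_0$,*
$$\sum_{\boldsymbol\tau\text{ good}}\delta(\boldsymbol\tau)\prod_j\tau_je^{b(\tau_j)}\ge C^{-p}N(0)\Phi^p.$$

*Proof.* Draw $\tau$ from $\pi$ and then $Y$ from $\nu_\tau$. Let $U$ be the projection of $A\hat Y/N_\tau$ onto $(A\hat0)^\perp$. By (9), $\mathbb EUU^\top=I_p/n$, and clearly $\mathbb E_\tau|U|^2\le1$. For $p$ independent copies,
$$\Delta(\boldsymbol\tau):=\mathbb E[\det(U_1,\dots,U_p)^2\mid\boldsymbol\tau]=\frac{\delta(\boldsymbol\tau)^2}{N(0)^2\prod N_{\tau_j}^2}\le1,\qquad\mathbb E\Delta=\frac{p!}{n^p}.$$
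Reweight the law of these copies by $(n^p/p!)\det(U_1,\dots,U_p)^2$. Since $\sqrt\Delta\ge\Delta$ and $\tau e^{b(\tau)}N_\tau\ge\Phi\pi_\tau$, it suffices to show that $\boldsymbol\tau$ is good with probability at least $1/2$ under the new law.

This law is exchangeable. Given the earlier draws, the $j$-th has density
$$\frac n{p-j+1}\operatorname{dist}(U_j,\operatorname{span}\{U_1,\dots,U_{j-1}\})^2$$
with respect to its original law. In particular,
$$\Pr(\tau_j=\tau\mid\tau_1,\dots,\tau_{j-1})\le\frac{n\pi_\tau}{p-j+1}.\tag{17}$$
The first two draws show that $\mathbb En_\tau\le n\pi_\tau$ and $\mathbb En_\tau(n_\tau-1)\le(\mathbb En_\tau)^2$. Thus $\operatorname{Var}n_\tau\le n\pi_\tau$. Also $\mathbb En_\tau\ge n\pi_\tau-1$, because the nonnegative differences $n\pi_\tau-\mathbb En_\tau$ add up to $n-p=1$.

By Chebyshev's inequality, G1 fails with probability at most $\sum_{\tau\text{ heavy}}16/(n\pi_\tau)<1/10$. For large $C_0$, each of G2 and G3 also fails with probability at most $1/10$. This follows from Markov's inequality, together with (11) and (15) for G2, and Lemma 12 of the Appendix for G3. ∎

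For each good $\boldsymbol\tau$, fix numbers $\theta_j$ as in G3. For heavy $\tau$, put $\bar s_\tau=n\pi_\tau\tau/n_\tau\in[2\tau/3,2\tau]$. Let $R(\boldsymbol\tau)$ be the set of $s\in\mathbb R_+^p$ such that:

- $\theta_j\tau_j/12\le s_j\le\theta_j\tau_j/6$ for light $j$;
- $\bar s_{\tau_j}/2\le s_j\le3\bar s_{\tau_j}/2$ for heavy $j$;
- $0\le n\pi_\tau\tau-\sum_{j:\tau_j=\tau}s_j\le\bar s_\tau$ for heavy $\tau$.

Denote the integrand of (2) at the origin by
$$I(s):=\mathbb E\Big[|\det(X_1,\dots,X_p)|\,f\Big(-\sum s_jX_j\Big)\Big].$$

**Lemma 7.** *There is an absolute $\varepsilon>0$ such that, for good $\boldsymbol\tau$ and $s\in R(\boldsymbol\tau)$,*
$$I(\varepsilon s)\ge C^{-p}f(0)\,\delta(\boldsymbol\tau)\prod_je^{b(\tau_j)}.$$

*Proof.* Under $P_{\boldsymbol\tau}$, consider the centered log-concave vector $\Theta=(W,W',\xi)$, where
$$W=\sum_{j\text{ heavy}}s_j(Y_j-m_{\tau_j}),\qquad W'=\sum_{j\text{ light}}s_j(Y_j-m_{\tau_j}),\qquad\xi=\sum_j\tau_j\ell(Y_j-m_{\tau_j}).$$

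*Entropy of the heavy part.* Let $Y_0$ be independent of the $Y_j$, with density $\nu_1$. We claim that
$$h(Y_0+W)\le h(\nu_1)+Cp.\tag{18}$$
This is trivial if no scale is heavy. Otherwise, put $\rho_\tau=\sum_{j:\tau_j=\tau}s_j^2$ for heavy $\tau$. By G1 and (11), $\sum\rho_\tau\le C$.

Take one independent vector $Y^{(\tau)}$ with density $\nu_\tau$ for each heavy scale. Then $V=Y_0+\sum\sqrt{\rho_\tau}\,Y^{(\tau)}$ has the same covariance as $Y_0+W$. Let $V'$ be the same combination of independent vectors that all have density $\nu_r$. Its covariance is $(1+\sum\rho_\tau)\operatorname{Cov}\nu_r$. The scales form a geometric sequence, so (16) gives $\mathrm{KL}(V\|V')\le Cp$.

Consecutive terms in the list
$$h(Y_0+W),\quad h(V),\quad h(V'),\quad h(\nu_r),\quad h(\nu_1)$$
therefore differ by at most $Cp$, by F4 and Lemma 1.1 alternately. This proves (18).

*A symmetric law.* The law of $\Theta$ has a density on a subspace of dimension at most $2p+1$. By Lemma 1.3, we can reweight $P_{\boldsymbol\tau}$ by a function of $\Theta$ to obtain a probability $Q_0\le C^pP_{\boldsymbol\tau}$ under which $\Theta$ is uniform on its core.

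Let $S$ be the core of $\nu_1$, and let $U$ be independent and uniform on $S$. Under $Q_0$, the vector $U+W$ is symmetric and log-concave. Its law is at most $C^p$ times the original law of $Y_0-m_1+W$. By F1, Lemma 1 and (18), its density at the origin satisfies
$$\frac{Q_0(W\in S)}{\operatorname{vol}S}\ge e^{-h(U+W)}\ge C^{-p}e^{-h(\nu_1)}\ge\frac{C^{-p}}{\operatorname{vol}S}.$$
Let $Q$ be $Q_0$ conditioned on $W\in S$. Then $Q\le C^pP_{\boldsymbol\tau}$, and $\Theta$ is still symmetric under $Q$. Since $\nu_1\ge C^{-p}\nu_1(0)$ on $m_1+S$, we have, $Q$-almost surely,
$$v(m_1-W)\le Cp-\ell(W).\tag{19}$$

*Position of the last vertex.* Put $a=\sum_{j\text{ light}}s_jm_{\tau_j}$. By (10),
$$-\sum_js_jY_j=(m_1-W)+(a-W')+w,\tag{20}$$
where
$$w=\sum_\tau n\pi_\tau\tau m_\tau-\sum_{j\text{ heavy}}s_jm_{\tau_j}-2a.$$
By G3, $2a=\sum_{\tau\text{ light}}\gamma_\tau n\pi_\tau\tau m_\tau$ with $|\gamma_\tau|\le1$. Hence $w$ is a nonnegative combination of the $m_\tau$. By (15) and the definition of $R(\boldsymbol\tau)$, its total weight is at most an absolute constant $C_1$, which we take to be at least $\max\{1,C_0\}$. Now (13) gives $v(w/C_1)\le Cp$.

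Next, $v\le u_{\nu_\tau}+\tau\ell$. By the Cauchy–Schwarz inequality, F2 and (11),
$$\mathbb E_\tau e^{v/4}\le2^{p/2}e^{(b(3\tau/2)-b(\tau))/2}\le C^p.$$
By G2, $(a+W')/C_1$ is a convex combination of $0$ and the light $Y_j$. So $\exp(v((a+W')/C_1)/4)$ has mean at most $C^p$ under $P_{\boldsymbol\tau}$, and hence also under $Q$. The symmetry of $\Theta$ and Markov's inequality show that
$$v((a-W')/C_1)\le Cp$$
with $Q$-probability at least $7/8$. Set $\varepsilon=1/(3C_1)$. On this event, (19), (20) and convexity give
$$v\Big(-\varepsilon\sum s_jY_j\Big)\le Cp-\varepsilon\ell(W).\tag{21}$$

*The determinant.* Under $P_{\boldsymbol\tau}$, let $D_j^2$ be the conditional mean of $\det(Y_1,\dots,Y_p)^2$ given $Y_1,\dots,Y_j$. As a function of $Y_j$, $D_j$ is the Euclidean norm of a linear map. By F3,
$$\mathbb E[D_j^{-1/2}\mid Y_1,\dots,Y_{j-1}]\le CD_{j-1}^{-1/2}.$$
Thus $|\det(Y_1,\dots,Y_p)|^{-1/2}$ has mean at most $C^p\delta(\boldsymbol\tau)^{-1/2}$ under $P_{\boldsymbol\tau}$, and hence also under $Q$. With $Q$-probability at least $7/8$,
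$$|\det(Y_1,\dots,Y_p)|\ge C^{-p}\delta(\boldsymbol\tau).\tag{22}$$

By symmetry, $\varepsilon\ell(W)\ge\xi$ with $Q$-probability at least $1/2$. So this inequality, (21) and (22) hold together with $Q$-probability at least $1/4$. Changing measure from the original sample to $P_{\boldsymbol\tau}$ and then to $Q$,
$$I(\varepsilon s)\ge C^{-p}f(0)\prod_je^{b(\tau_j)-\tau_jb'(\tau_j)}\;\mathbb E_Q\Big[|\det(Y_1,\dots,Y_p)|\,e^{-v(-\varepsilon\sum s_jY_j)-\xi}\Big].$$
The result follows from G2. ∎

**Proposition 8.** *$\mathrm{SD}(0)\ge C^{-p}f(0)N(0)\Phi^p$.*

*Proof.* A sum of $m$ independent uniform variables on $[-1/2,1/2]$ is symmetric and unimodal. It therefore lies in $[-1,0]$ with probability at least $1/(2m)\ge2^{-m}$. Together with G3, this gives $\operatorname{vol}R(\boldsymbol\tau)\ge C^{-p}\prod\tau_j$.

If $s\in R(\boldsymbol\tau)$, the integers $\lfloor\log_2(3\tau_j/s_j)\rfloor$ are nonnegative and have sum at most $Cp$. Given $s$, they determine $\boldsymbol\tau$. So each $s$ lies in at most $C^p$ of the sets $R(\boldsymbol\tau)$, and
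$$\mathrm{SD}(0)=\varepsilon^p\int I(\varepsilon s)\,ds\ge C^{-p}\sum_{\boldsymbol\tau\text{ good}}\int_{R(\boldsymbol\tau)}I(\varepsilon s)\,ds.$$
Apply Lemmas 7 and 6. ∎

### 4.4 Approximate quasiconcavity

**Theorem 9.** *Let $f$ be any log-concave density on $\mathbb R^p$, let $k\ge p+1$ and $\alpha>0$. If $x$ lies in the convex hull of $\{d_k\ge\alpha\}$, then*
$$\alpha\le C^p\binom k{p+1}\Big(1+\log\frac{\sup f}{f(x)}\Big)d_k(x).\tag{23}$$
*Consequently, $L_{p,k}(\alpha)\le C^k\log(2/\alpha)$. For the uniform distribution on a convex body,*
$$\operatorname{co}\{\mathrm{SD}\ge\alpha\}\subseteq\{\mathrm{SD}\ge C^{-p}\alpha\}.$$

*Proof.* Let $x$ be a convex combination of points $x_i$ with $d_k(x_i)\ge\alpha$. All these points are interior to the support. Conditioning the distribution on a large ball changes $d_k$ by a uniformly small amount and does not increase $u_f(x)$. We may thus assume that the support is compact, and also that $x=0$.

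Some $x_i$ satisfies $\ell(x_i)\ge0$. Propositions 5 and 8 give $\mathrm{SD}(x_i)\le C^p(1+u_f(0))\mathrm{SD}(0)$, and (23) follows from (1).

Since $u_f$ is convex, a sample that covers $x_i$ contains an observation with $u_f\ge u_f(x_i)$. By F2, $\alpha\le k2^pe^{-u_f(x_i)/2}$ for every $i$. Hence $u_f(x)\le2\log(k2^p/\alpha)$. Applying this and (23) at the level $\min_id_k(x_i)$ gives the bound on $L_{p,k}$. For a uniform distribution, $u_f(x)=0$. ∎

## 5 The expected degree depth

The expected degree depth of Cascos (2007) is $\mathrm{ED}:=(\sum_{k\ge0}(1-d_k))^{-1}$. Its loss is much smaller, for every distribution. The argument is a standard comparison from reliability theory, see Barlow and Proschan (1975).

**Proposition 10.** *If $x\in\operatorname{co}\{x_1,\dots,x_m\}$, then*
$$\mathrm{ED}(x)\ge\frac{\min_i\mathrm{ED}(x_i)}{1+\frac12+\dots+\frac1m}.$$

*Proof.* Let the observations arrive according to a Poisson process of unit rate, and let $T_i$ be the time at which $x_i$ is first covered. Then $\mathbb ET_i=1/\mathrm{ED}(x_i)$, and $x$ is covered by time $\max T_i$. We may assume that $\mu=\max\mathbb ET_i$ is finite.

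Independence of increments gives $\Pr(T_i>s+t)\le\Pr(T_i>s)\Pr(T_i>t)$. Thus $\mathbb E(T_i-t)_+\le\mu\Pr(T_i>t)$, and this differential inequality gives $\mathbb E(T_i-t)_+\le\mu e^{-t/\mu}$.

By the Harris inequality for Poisson processes, $\Pr(\max T_i\le t)\ge\prod\Pr(T_i\le t)$. So $\mathbb E\max T_i$ does not decrease if the $T_i$ are made independent. Nor does it decrease if they are then replaced, one at a time, by exponential variables of mean $\mu$. The resulting mean is $\mu\sum_{j\le m}1/j$. ∎

**Example 11.** Let $m\le p$. Spread mass $\varepsilon$ uniformly on each of the balls of radius $1/(4p)$ about $\pm2e_1,\dots,\pm2e_m$. Spread the rest uniformly on the ball of radius $1/(2p)$ about the origin. This distribution is symmetric and absolutely continuous.

The point $e_i$ is covered once the ball about $2e_i$ has been sampled and the convex hull contains the ball of radius $1/(4p)$ about the origin. Hence $1/\mathrm{ED}(e_i)\le1/\varepsilon+O(1)$ as $\varepsilon\to0$. Covering $x=(e_1+\dots+e_m)/m$ requires an observation near each $2e_i$, so $1/\mathrm{ED}(x)\ge\varepsilon^{-1}\sum_{j\le m}1/j$. Proposition 10 is therefore sharp for $m\le p$.

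For fixed $k\ge p+1$, the same distribution has $d_k(e_i)$ of order $\varepsilon$ and $d_k(x)\le(k\varepsilon)^m$. Thus symmetry cannot replace log-concavity in Theorem 9.

## 6 Concluding remarks

The starshapedness of the degree-type regions $\{d_k\ge\alpha\}$ cannot be strengthened to convexity, even for symmetric log-concave distributions. Theorems 2, 3 and 9 give the size of the obstruction in two regimes:

- for fixed $p\ge2$ and $k\ge p+1$, $L_{p,k}(\alpha)$ has order $\log(1/\alpha)$ as $\alpha\to0$;
- for large $p$, $p+1\le k\le(1+c)p$ and $\exp(-e^p)\le\alpha\le3^{-p}$, we have $e^{cp}\le L_{p,k}(\alpha)\le e^{Cp}$.

The examples show that the two factors in the upper bound are needed separately. They do not show that their product is attained. We have also not determined the best base of the exponential, the dependence on $k$ beyond $(1+c)p$, or whether an exponential loss occurs for uniform distributions on convex bodies.

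## Appendix

**Sums of random segments.** The following is a barrier argument in the spirit of Batson et al. (2012), with volume as the potential. For related volume arguments in the sparsification of zonotopes, see Reis and Rothvoss (2026). No novelty is claimed for the method.

**Lemma 12.** *Let $\pi$ be a probability on a countable set, let $z_\tau\in\mathbb R^p$ be bounded, and put $Z=\bigoplus_\tau\pi_\tau[-z_\tau,z_\tau]$. If the random sequence $\tau_1,\dots,\tau_p$ satisfies (17), there are $\theta_j\in(0,1]$, depending on $\tau_1,\dots,\tau_j$, such that*
$$\bigoplus_j\theta_j[-z_{\tau_j},z_{\tau_j}]\subseteq3nZ\qquad\text{and}\qquad\mathbb E\sum_j\log(1/\theta_j)\le Cp.$$

*Proof.* We work in the span of $Z$, of dimension $q\le p$, and may assume $q\ge1$. For a convex body $K$, put
$$\|z\|_K:=\frac{|z|\operatorname{vol}_{q-1}(K|z^\perp)}{\operatorname{vol}K},$$
where $K|z^\perp$ is the orthogonal projection. By linearity of mixed volumes, the right derivative of $\log\operatorname{vol}(K\oplus tZ)$ at $t=0$ is $2\sum\pi_\tau\|z_\tau\|_K$.

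Start with $K_0=nZ$. Given $K_{j-1}$, let $t_j\ge0$ maximize $\log\operatorname{vol}(K_{j-1}\oplus tZ)-t$, and set $K'=K_{j-1}\oplus t_jZ$. Then
$$\operatorname{vol}K'\ge e^{t_j}\operatorname{vol}K_{j-1},\qquad\sum_\tau\pi_\tau\|z_\tau\|_{K'}\le\tfrac12.$$
With $z=z_{\tau_j}$, define
$$\theta_j=(1+4\|z\|_{K'})^{-1},\qquad K_j=(K'+\theta_jz)\cap(K'-\theta_jz).$$
Each chord parallel to $z$ is shortened by at most $2\theta_j|z|$, so $\operatorname{vol}K_j\ge\frac12\operatorname{vol}K'$. Moreover, $K_j$ is symmetric and $K_j\oplus\theta_j[-z,z]\subseteq K'$.

With $T=\sum t_j$, induction gives
$$K_p\oplus\bigoplus_j\theta_j[-z_{\tau_j},z_{\tau_j}]\subseteq(n+T)Z.$$
Comparing volumes, $2^{-p}e^T\le(1+T/n)^p$, which forces $T\le2n$. Since $0\in K_p$, the inclusion follows.

Finally, (17) and Jensen's inequality give $\mathbb E\log(1/\theta_j)\le\log(3n/(p-j+1))$. The sum of these bounds is $\log((3n)^p/p!)\le Cp$. ∎
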